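\documentclass[11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rea}{\operatorname{Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[Sharpness of spectral conditions for global inversion]{Sharpness of spectral conditions for global inversion of Lipschitz mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how far the known spectral criteria for global inversion of Lipschitz mappings on $\Real^n$, $n\ge 2$, can be improved. Given positive functions $L$ nondecreasing and $\mu$ nonincreasing, consider the locally Lipschitz mappings whose Clarke generalized differential at $x$ has norm at most $L(|x|)$ and eigenvalues of modulus at least $\mu(|x|)$, up to constant factors. We prove that all of them are global homeomorphisms if and only if $\int_0^\infty \mu^n/L^{n-1}=\infty$, and that there is a smooth noninjective one if $\int_0^\infty \mu^{n-1}/L^{n-2}<\infty$. Thus, for eigenvalues bounded away from zero, the critical growth of the differential for bijectivity is $|x|^{1/(n-1)}$, and for $n\ge3$ injectivity can fail with every exponent above $1/(n-2)$. We also give an explicit noninjective Lipschitz mapping of $\Real^4$ whose differential has no real eigenvalue at any point.
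\end{abstract}

\maketitle

\section{Introduction}

Let $f:\Real^n\to\Real^n$ be a local diffeomorphism. By a classical theorem of Hadamard \cite{Hadamard}, $f$ is bijective as soon as
$$
\int_0^\infty \inf_{|x|\le t}\|df(x)^{-1}\|^{-1}\,dt=\infty .
$$
Pourciau \cite{Pourciau} carried this theorem over to locally Lipschitz mappings, with the Clarke generalized differential $\partial f$ in place of $df$, and Jaramillo, Madiedo and S\'anchez-Gonz\'alez \cite{JMS} carried it over to Finsler manifolds. It is more delicate to work with eigenvalues instead of norms. Write $\Spec(f)$ for the set of complex eigenvalues of all the matrices in $\partial f(x)$, $x\in\Real^n$. Extending work of Fernandes, Guti\'errez and Rabanal \cite{FGR} and of Biasi, Guti\'errez and dos Santos \cite{BGS}, the following criteria are proved in \cite[Section 4]{JMS} for a \emph{Lipschitz} mapping $f$ with $0\notin\Spec(f)$.
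\begin{itemize}
\item[(I)] If $\mu(t)$ is the infimum of the moduli of the eigenvalues over the ball $|x|\le t$, and $\int_0^\infty\mu(t)^n\,dt=\infty$, then $f$ is a global homeomorphism.
\item[(II)] If $\Spec(f)$ is bounded away from $0$, then $f$ is a global homeomorphism.
\item[(III)] If $\Spec(f)$ misses a sequence of discs whose centers are real and tend to $0$, then $f$ is injective.
\end{itemize}

Some control of the differential is known to be necessary here. Up to a rotation of the target, an example of Kantor \cite{Kantor} (see \cite[Section 2]{Alexandrov}) maps $\Real^2$ onto a half-plane with eigenvalues $\pm1$. Its differential grows exponentially. As for injectivity, a $C^1$-smooth mapping of the plane is injective, with no growth assumption, if it has no real eigenvalues near $0$ \cite{CGL,FGRplane}. Planar conditions which let the eigenvalues tend to $0$ are discussed by Liu \cite{Liu}, who raises the question of the decay rate in higher dimensions. Smyth and Xavier \cite{SX} found, for some $n>2$, noninjective polynomial mappings with no eigenvalues in $[0,\infty)$. Chamberland's conjecture \cite{CM} asserted that a $C^1$-smooth mapping with spectrum bounded away from $0$ is injective. After Alp\"oge's counterexample to the Jacobian conjecture (see \cite{Gao}), Casta\~neda, Honorato and Valenzuela-Henr\'iquez obtained noninjective polynomial mappings with spectrum $\{-1\}$, of degree seven in dimension $14$ and of degree three in dimension $18$ (see the account in \cite[Section 6]{WY}). The differentials of these examples grow at least quadratically, so a wide range is left between them and the Lipschitz case.

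\smallskip

The aim of this paper is to locate the point at which (I), (II) and (III) break down. We consider mappings whose generalized differential at $x$ has norm at most $L(|x|)$ and eigenvalues of modulus at least $\mu(|x|)$, up to constant factors, where $L$ is nondecreasing and $\mu$ is nonincreasing. For $n\ge2$ we prove that all such mappings are global homeomorphisms if and only if
$$
\int_0^\infty\frac{\mu(t)^n}{L(t)^{n-1}}\,dt=\infty
$$
(Theorem \ref{thm:A}), and that some of them are not injective if
$$
\int_0^\infty\frac{\mu(t)^{n-1}}{L(t)^{n-2}}\,dt<\infty
$$
(Theorem \ref{thm:B}). Sufficiency in the first statement follows by the method of \cite{JMS}. Our contribution consists of the examples, which are $C^\infty$-smooth and have bounded spectrum.

Consequently, the Lipschitz hypothesis in (II) can be relaxed to a growth $O(|x|^\beta)$ of the differential exactly when $\beta\le 1/(n-1)$. If $n\ge3$ and $\beta>1/(n-2)$, even injectivity is lost, both in (II) and in (III). In particular, Chamberland's conjecture fails with arbitrarily small growth exponent when the dimension is large. The exponent $n$ in (I) cannot be lowered, and it cannot be lowered below $n-1$ even if only injectivity is wanted. We do not decide the question of injectivity when the first integral converges and the second one diverges.

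We also ask whether the discs in (III) can be replaced by a real interval, as happens in the plane. In dimension four they cannot be replaced even by the whole real axis. The mapping of $\C^2=\Real^4$ given by
\begin{equation}\label{eq:example}
f(z,w)=\frac{\Rea(z^2\bar w)}{(1+|z|^2+|w|^2)^{3/2}}\,(z,w)+\frac{(2iz,\,iw)}{(1+|z|^2+|w|^2)^{1/2}}
\end{equation}
is Lipschitz, has no real eigenvalues, and is not injective (Theorem \ref{thm:C}). No $C^1$-smooth mapping with these properties exists in a smaller dimension.

The contents of the sections are the following. Section 2 introduces the class of mappings, records the sufficient condition and regularizes $\mu$ and $L$. In Section 3 we construct a planar diffeomorphism, which may be seen as a version of Kantor's example with prescribed growth, and we estimate the eigenvalues of products of $2\times2$ blocks. These tools are combined in Section 4 to prove the results on integral conditions. Section 5, which is independent of the others, deals with the mapping \eqref{eq:example}.

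\section{Mappings of type $(\mu,L)$}

We use the euclidean norm $|\cdot|$ on $\Real^n$ and the associated operator norm $\|\cdot\|$. For a locally Lipschitz mapping $f:\Real^n\to\Real^n$, the set $\partial f(x)$ is the convex hull of all limits of sequences $df(x_i)$, where the $x_i$ are points of differentiability tending to $x$ (see \cite{Clarke}). If $f$ is $C^1$-smooth, then $\partial f(x)=\{df(x)\}$.

\begin{defn}
A \textbf{pair of weights} $(\mu,L)$ consists of a nonincreasing function $\mu:[0,\infty)\to(0,1]$ and a nondecreasing function $L:[0,\infty)\to[1,\infty)$. For each integer $k\ge1$ we write
$$
I_k(\mu,L)=\int_0^\infty\frac{\mu(t)^k}{L(t)^{k-1}}\,dt .
$$
A locally Lipschitz mapping $f:\Real^n\to\Real^n$ is of \textbf{type $(\mu,L)$} if there is a constant $C\ge1$ such that
$$
\|A\|\le C\,L(|x|)\qquad\text{and}\qquad|\lambda|\ge \mu(|x|)/C
$$
for every $x\in\Real^n$, every $A\in\partial f(x)$ and every complex eigenvalue $\lambda$ of $A$.
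\end{defn}

The requirement $\mu\le1\le L$ is only a normalization, since multiplying the weights by constants affects neither the class of mappings nor the convergence of the integrals.

We shall use the following theorem of Pourciau \cite{Pourciau} (see also \cite[Section 4]{JMS}). A locally Lipschitz mapping $f:\Real^n\to\Real^n$ is a global homeomorphism if all the matrices in all the sets $\partial f(x)$ are invertible and
\begin{equation}\label{eq:pourciau}
\int_0^\infty\inf\{\|A^{-1}\|^{-1}: A\in\partial f(x),\ |x|\le t\}\,dt=\infty .
\end{equation}
The proofs of (I) and (III) in \cite{JMS} adapt to our setting as follows.

\begin{prop}\label{prop:positive}
If $I_n(\mu,L)=\infty$, then every mapping of $\Real^n$ of type $(\mu,L)$ is a global homeomorphism.
\end{prop}

\begin{proof}
Let $|x|\le t$ and $A\in\partial f(x)$. The number $|\det A|$ is the product of the singular values of $A$, and also of the moduli of its eigenvalues. Hence $A$ is invertible and
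$$
\|A^{-1}\|^{-1}\ge\frac{|\det A|}{\|A\|^{n-1}}\ge C^{1-2n}\,\frac{\mu(t)^n}{L(t)^{n-1}} .
$$
This gives \eqref{eq:pourciau}.
\end{proof}

\begin{cor}\label{cor:discs}
Criterion {\rm (III)} holds for locally Lipschitz mappings with $0\notin\Spec(f)$ such that $\|A\|\le C\,L(|x|)$ for all $A\in\partial f(x)$, provided that $I_n(1,L)=\infty$.
\end{cor}

\begin{proof}
Let $t_k\to0$ be the centers of the discs. Each $f_k(x)=f(x)-t_kx$ is of type $(1,L)$, so it is injective. By Clarke's inverse function theorem \cite{Clarke}, $f$ is a local homeomorphism. If $f(x)=f(x')=y$ with $x\neq x'$, then $f$ has degree $\pm1$ at $y$ on two small disjoint balls centered at $x$ and $x'$. The same holds for $f_k$ when $k$ is large, which is a contradiction.
\end{proof}

Our examples will be built from smooth weights which do not vary too quickly. The next lemma provides them.

\begin{lem}\label{lem:weights}
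Let $k\ge1$ and $I_k(\mu,L)<\infty$. There are $C^\infty$-smooth functions $m,\ell:\Real\to(0,\infty)$ such that, setting
$$
\rho_j(r)=\int_0^r\frac{m(t)^j}{\ell(t)^{j-1}}\,dt\qquad(r\in\Real,\ 1\le j\le k),
$$
the following properties hold.
\begin{itemize}
\item[(a)] $m$ is nonincreasing, $\ell$ is nondecreasing, $m=\ell=1$ on $(-\infty,1]$, and $m\ge\mu$, $\ell\le L$ on $[0,\infty)$.
\item[(b)] $\rho_k$ is a diffeomorphism from $\Real$ onto $(-\infty,b)$ for some $b<\infty$.
\item[(c)] For $1\le j<k$, $\rho_j$ is a diffeomorphism of $\Real$, and $\ell_j=\ell\circ\rho_j^{-1}$ satisfies $\sqrt{1+u^2}\,|\ell_j'(u)|\le4k^2\ell_j(u)$ for all $u\in\Real$.
\end{itemize}
\end{lem}

\begin{proof}
We order $\Real^2$ coordinatewise, and put $\omega(v_1,v_2)=kv_1+(k-1)v_2$ and $q=1+1/k$. The points
$$
P_i=(-\log\mu(e^i),\,\log L(e^i)),\qquad i=0,1,2,\dots
$$
form a nondecreasing sequence in $[0,\infty)^2$. Since $\mu^k/L^{k-1}$ is nonincreasing and integrable, we have $\sum_ie^{i-\omega(P_i)}<\infty$.

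Let $Q_0=0$ and $Q_{i+1}=Q_i+\theta_i(P_{i+1}-Q_i)$, where $\theta_i$ is the largest number in $[0,1]$ for which $\omega(Q_{i+1}-Q_i)\le q$. By induction, $Q_i\le Q_{i+1}\le P_{i+1}$ and
$$
\omega(Q_{i+1})=\min\{\omega(P_{i+1}),\,\omega(Q_i)+q\}.
$$
Thus the numbers $c_i=e^{i-\omega(Q_i)}$ satisfy $c_{i+1}\le e^{i+1-\omega(P_{i+1})}+e^{-1/k}c_i$. Adding these inequalities, we obtain $\sum_ic_i<\infty$.

Let $Q:\Real\to\Real^2$ be the piecewise linear function with $Q(i)=Q_i$ and $Q(s)=0$ for $s\le0$. Let $G=(G_1,G_2)$ be its convolution with a smooth probability density supported in $[1,2]$. Then $G$ is smooth and nondecreasing, and
$$
Q(s-2)\le G(s)\le Q(s-1),\qquad \omega(G'(s))\le q .
$$
Define $m(r)=e^{-G_1(\log r)}$ and $\ell(r)=e^{G_2(\log r)}$ for $r>0$, and $m(r)=\ell(r)=1$ for $r\le0$. We have $G(s)=0$ for $s\le1$, and $G(s)\le Q_i\le P_i$ for $i\le s\le i+1$. This proves (a). The integral of $m^k/\ell^{k-1}$ over $[e^{i+2},e^{i+3}]$ is at most $e^3c_i$, which proves (b).

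Now let $1\le j<k$ and $r>0$. Since $j-1\le j(k-1)/k$,
$$
-\frac{r\rho_j''(r)}{\rho_j'(r)}=jG_1'(\log r)+(j-1)G_2'(\log r)\le\frac jk\,q\le1-\frac1{k^2}.
$$
That is, $(r\rho_j')'\ge\rho_j'/k^2$. In particular $r\rho_j'(r)\ge1$ for $r\ge1$, so $\rho_j$ maps $\Real$ onto $\Real$. Integrating from $0$, we also get $\rho_j(r)\le k^2r\rho_j'(r)$. Hence, for $u=\rho_j(r)\ge1$,
$$
\frac{u\,\ell_j'(u)}{\ell_j(u)}=\frac{\rho_j(r)}{r\rho_j'(r)}\,G_2'(\log r)\le\frac{k^2q}{k-1}\le2k^2 .
$$
Since $\sqrt{1+u^2}\le2u$ for $u\ge1$ and $\ell_j'(u)=0$ for $u\le1$, (c) follows.
\end{proof}

\section{Planar diffeomorphisms and their products}

In this section we construct the elementary mapping from which the examples of Section 4 are assembled. Only one entry of its differential can be large, and that entry lies off the diagonal.

\begin{prop}\label{prop:block}
Let $m,\ell,\sigma:\Real\to\Real$ be $C^\infty$-smooth functions and $\kappa\ge0$ a constant such that
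$$
0<m\le1\le\ell,\qquad\sigma'=\frac m\ell,\qquad\sqrt{1+u^2}\,|\ell'(u)|\le\kappa\,\ell(u)\quad(u\in\Real).
$$
Then there is a $C^\infty$-smooth diffeomorphism $B$ from $\Real^2$ onto $\Real\times(-\infty,\sup\sigma)$ with the following properties, at every point $(u,y)$.
\begin{itemize}
\item[(a)] The second coordinate of $B(u,y)$ is less than $\sigma(u)$.
\item[(b)] If $dB(u,y)=(a_{rs})$ and $\Delta=|\det dB(u,y)|$, then
$$
|a_{11}|,\,|a_{21}|\le15(1+\kappa),\qquad|a_{12}|\le3\ell(u),\qquad|a_{22}|\le\Delta,\qquad m(u)\le\Delta\le3 .
$$
\end{itemize}
\end{prop}

\begin{proof}
Let $\Theta(s)=\log(1+e^s)$. This function is positive, $0<\Theta'<1$, and $\Theta'(s)\ge1/2$ for $s\ge0$. Write $U=\sqrt{1+u^2}$ and define
\begin{align*}
Y(u,p)&=\frac U{\ell(u)}\arctan\frac pU+\Theta(p-u)-\Theta(-p-u),\\
K(u,p)&=\sigma(u)-\Theta(p-u)-\Theta(-p-u).
\end{align*}
Put $s=p/U$ and $\theta_\pm=\Theta'(p-u)\pm\Theta'(-p-u)$, so that $|\theta_-|\le\theta_+\le2$. The partial derivatives are
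\begin{gather*}
K_u=\frac m\ell+\theta_+,\qquad K_p=-\theta_-,\qquad Y_p=\frac1{\ell\,(1+s^2)}+\theta_+,\\
Y_u=\frac{u}{U\ell}\Big(\arctan s-\frac s{1+s^2}\Big)-\frac{U\ell'}{\ell^2}\arctan s-\theta_- .
\end{gather*}
Let $E=1/\ell+\theta_+$, and note that $1/\ell\le E\le3$. We claim that
\begin{equation}\label{eq:partials}
mE\le K_u\le E,\qquad|K_p|\le K_u,\qquad|Y_u|\le2(1+\kappa)E,\qquad \frac E3\le Y_p\le E .
\end{equation}
Only the lower bound for $Y_p$ needs an explanation. If $|s|\le1$, then $Y_p\ge E/2$. If $|s|>1$, then $|p|>|u|$, so one of the numbers $\pm p-u$ is positive. In that case $\theta_+\ge1/2\ge1/(2\ell)$, and therefore $Y_p\ge\theta_+\ge E/3$.

For fixed $u$, the function $Y(u,\cdot)$ has positive derivative and tends to $\pm\infty$ as $p\to\pm\infty$. Hence $(u,p)\mapsto(u,Y(u,p))$ is a diffeomorphism of $\Real^2$. For fixed $p$, the function $K(\cdot,p)$ has positive derivative, tends to $-\infty$ as $u\to-\infty$, and tends to $\sup\sigma$ as $u\to+\infty$. Hence $(u,p)\mapsto(p,K(u,p))$ is a diffeomorphism from $\Real^2$ onto $\Real\times(-\infty,\sup\sigma)$. We define $B$ by
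$$
B(u,Y(u,p))=(p,K(u,p)).
$$
Property (a) holds because $\Theta>0$. By the chain rule,
$$
dB=\frac1{Y_p}\begin{pmatrix}-Y_u&1\\ K_uY_p-K_pY_u&K_p\end{pmatrix},\qquad\Delta=\frac{K_u}{Y_p}.
$$
From \eqref{eq:partials} we get $m\le\Delta\le3$, $|a_{22}|\le\Delta$, $|a_{12}|\le3/E\le3\ell$ and $|a_{11}|\le6(1+\kappa)$. Finally, $|a_{21}|=|K_u+K_pa_{11}|\le3+12(1+\kappa)$.
\end{proof}

If $B$ is a mapping from a subset of $\Real^2$ into $\Real^2$, or a $2\times2$ matrix, and $1\le j<n$, we denote by $B^{[j]}$ the mapping in $\Real^n$ which acts as $B$ on the coordinates $j$, $j+1$ and leaves the others unchanged. Products of such matrices are familiar from the Givens factorization of Hessenberg matrices. The point of the next lemma is that all the factors can be balanced by a single diagonal conjugation.

\begin{lem}\label{lem:product}
Let $c\ge1$. Let $D$ be a diagonal $n\times n$ matrix with $\|D\|\le c$, and let $A_1,\dots,A_{n-1}$ be $2\times2$ matrices whose diagonal entries and determinants have modulus at most $c$. Then the product of the $n$ matrices $D,A_1^{[1]},\dots,A_{n-1}^{[n-1]}$, taken in any order, has all its eigenvalues of modulus at most $(3c)^n$.
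\end{lem}

\begin{proof}
If $A_j=(a_{rs})$, then $|a_{12}a_{21}|\le c^2+c\le 4c^2$. So there is $d_j>0$ with $d_j|a_{12}|\le2c$ and $|a_{21}|/d_j\le2c$. Choose a positive diagonal matrix $T=\diag(T_1,\dots,T_n)$ with $T_j/T_{j+1}=d_j$ for every $j$. Conjugation by $T$ fixes $D$ and the diagonal of $A_j^{[j]}$, and it changes the entries $a_{12}$, $a_{21}$ of $A_j^{[j]}$ into $d_ja_{12}$, $a_{21}/d_j$. Thus each factor has norm at most $3c$ after conjugation, and the product is similar to a matrix of norm at most $(3c)^n$.
\end{proof}

\section{Integral conditions and failure of global inversion}

When $L=1$, a nonsurjective example is easy to find: for smooth $\mu$ with $I_n(\mu,1)<\infty$, it is enough to consider
$$
x\mapsto\Big(x_2,\dots,x_n,\int_0^{x_1}\mu(|t|)^n\,dt\Big).
$$
When $L$ grows, one would like to multiply the first $n-1$ components by $L$, but the derivative of this factor destroys the control of the eigenvalues far from the $x_1$-axis. We use instead a composition of the mappings of Section 3. The following proposition does this, and it also leaves room for one more factor, which will produce the failure of injectivity.

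\begin{prop}\label{prop:main}
Let $n\ge2$ and $k\in\{n-1,n\}$, and assume that $I_k(\mu,L)<\infty$. Then there are $b\in\Real$ and a $C^\infty$-smooth diffeomorphism $g$ from $\Real^n$ onto $\{y\in\Real^n:y_k<b\}$ with the following property.
\begin{itemize}
\item[(a)] If $k=n$, then $f=g$ is of type $(\mu,L)$ and $\Spec(f)$ is bounded.
\item[(b)] If $k=n-1$, the same is true of $f=\phi^{[n-1]}\circ g$, for every $C^\infty$-smooth mapping $\phi:(-\infty,b)\times\Real\to\Real^2$ with $\|d\phi\|$ bounded and $|\det d\phi|\ge1$.
\end{itemize}
\end{prop}

\begin{proof}
Take $m$, $\ell$, $\rho_j$ and $b$ from Lemma \ref{lem:weights}. For $1\le j<k$ put
$$
m_j=m\circ\rho_j^{-1},\qquad\ell_j=\ell\circ\rho_j^{-1},\qquad\sigma_j=\rho_{j+1}\circ\rho_j^{-1}.
$$
Then $\sigma_j'=m_j/\ell_j$, so Proposition \ref{prop:block} applies to these functions with $\kappa=4k^2$. Let $B_j$ be the diffeomorphism it provides. We define
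$$
B_0(x)=(\rho_1(x_1),x_2,\dots,x_n),\qquad g=B_{k-1}^{[k-1]}\circ\dots\circ B_1^{[1]}\circ B_0,
$$
so that $g=B_0$ if $k=1$. The functions $\rho_1,\dots,\rho_{k-1}$ are onto $\Real$, and $\sup\rho_k=b$. Hence the last factor of $g$ to be applied is a diffeomorphism from $\Real^n$ onto $\{y_k<b\}$, and all the previous ones are diffeomorphisms of $\Real^n$. This proves the first assertion.

In case (b) we set $B_{n-1}=\phi$. In both cases, $f=(f_1,\dots,f_n)$ is then given by the recursion
\begin{equation}\label{eq:recursion}
u_1=\rho_1(x_1),\qquad(f_j,u_{j+1})=B_j(u_j,x_{j+1})\quad(1\le j<n),\qquad f_n=u_n .
\end{equation}
Fix $x\in\Real^n$, and abbreviate $\mu=\mu(|x|)$ and $L=L(|x|)$. Below, $C$ denotes constants which do not depend on $x$.

Since each $\sigma_j$ is increasing, Proposition \ref{prop:block}(a) gives by induction $u_j\le\rho_j(x_1)$ for $j\le k$. Therefore, for $j<k$, we have $\rho_j^{-1}(u_j)\le x_1\le|x|$, and Lemma \ref{lem:weights}(a) yields
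$$
m_j(u_j)\ge\mu,\qquad\ell_j(u_j)\le L .
$$
In the same way, $m(x_1)\ge\mu$. Let $A_j=dB_j(u_j,x_{j+1})$. For each $j=1,\dots,n-1$, the entries $a_{rs}$ of $A_j$ and the number $\Delta=|\det A_j|$ satisfy
\begin{equation}\label{eq:entries}
|a_{11}|,\,|a_{21}|\le C,\qquad|a_{12}|\le CL,\qquad|a_{22}|\le C\Delta,\qquad\mu\le\Delta\le C .
\end{equation}
This follows from Proposition \ref{prop:block}(b) when $j<k$, and from the hypothesis on $\phi$ when $j=k=n-1$.

\smallskip

Let us first estimate the norm of $df(x)$. Differentiating \eqref{eq:recursion}, we have
$$
du_1=m(x_1)\,dx_1,\qquad du_{j+1}=a_{21}\,du_j+a_{22}\,dx_{j+1},\qquad df_j=a_{11}\,du_j+a_{12}\,dx_{j+1}.
$$
By \eqref{eq:entries} and induction, $\|du_j\|\le C$ for every $j\le n$. It follows that $\|df(x)\|\le CL$.

\smallskip

Next we turn to the eigenvalues. We have
$$
df(x)=A_{n-1}^{[n-1]}\cdots A_1^{[1]}D_0,\qquad D_0=\diag(m(x_1),1,\dots,1).
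$$
By \eqref{eq:entries} and Lemma \ref{lem:product}, the eigenvalues of $df(x)$ have modulus at most $C$.

To bound them from below, write $\mu I=M_1\cdots M_n$, where $M_i$ multiplies the $i$-th coordinate by $\mu$ and fixes the others. The matrix $M_{j+1}$ commutes with all diagonal matrices, and with $(A_i^{-1})^{[i]}$ for $i<j$. Consequently,
$$
\mu\,df(x)^{-1}=(M_1D_0^{-1})\,\widetilde A_1^{[1]}\cdots\widetilde A_{n-1}^{[n-1]},\qquad\text{where}\quad\widetilde A_j=\diag(1,\mu)\,A_j^{-1}.
$$
Here $\|M_1D_0^{-1}\|\le1$. The diagonal entries and the determinant of $\widetilde A_j$ have moduli
$$
\frac{|a_{22}|}\Delta,\qquad\frac{\mu\,|a_{11}|}\Delta,\qquad\frac\mu\Delta,
$$
and these are at most $C$ by \eqref{eq:entries}. Using Lemma \ref{lem:product} again, we conclude that $\mu/|\lambda|\le C$ for every eigenvalue $\lambda$ of $df(x)$. Thus $f$ is of type $(\mu,L)$.
\end{proof}

We can now state our two results on integral conditions.

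\begin{thm}\label{thm:A}
Let $n\ge2$ and let $(\mu,L)$ be a pair of weights. Every mapping of $\Real^n$ of type $(\mu,L)$ is a global homeomorphism if and only if
$$
\int_0^\infty\frac{\mu(t)^n}{L(t)^{n-1}}\,dt=\infty .
$$
If the integral converges, there is a $C^\infty$-smooth mapping of type $(\mu,L)$, with bounded spectrum, which is a diffeomorphism from $\Real^n$ onto an open half-space.
\end{thm}

\begin{proof}
Combine Proposition \ref{prop:positive} with Proposition \ref{prop:main}(a).
\end{proof}

\begin{thm}\label{thm:B}
Let $n\ge2$ and let $(\mu,L)$ be a pair of weights such that
$$
\int_0^\infty\frac{\mu(t)^{n-1}}{L(t)^{n-2}}\,dt<\infty .
$$
Then there is a $C^\infty$-smooth mapping of $\Real^n$ of type $(\mu,L)$, with bounded spectrum, which is not injective.
\end{thm}

\begin{proof}
Let $g$ and $b$ be given by Proposition \ref{prop:main} with $k=n-1$. Identify $\Real^2$ with $\C$ and define, for $u<b$ and $y\in\Real$,
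$$
\phi(u,y)=\frac{\zeta^3}{|\zeta|^2},\qquad\text{where}\quad\zeta=b-u+iy .
$$
In polar coordinates on the half-plane $\Rea\zeta>0$, this is $re^{i\theta}\mapsto re^{3i\theta}$. So the singular values of $d\phi$ are $1$ and $3$ everywhere, and Proposition \ref{prop:main}(b) applies to $f=\phi^{[n-1]}\circ g$. The mapping $\phi$ takes the value $-1$ at both points $\zeta=e^{\pm i\pi/3}$. Since $g$ is onto the domain of $\phi^{[n-1]}$, the mapping $f$ is not injective.
\end{proof}

Taking $\mu=1$ and $L(t)=(1+t)^\beta$, we see how much of the Lipschitz hypothesis is needed in (II).

\begin{cor}\label{cor:growth}
Let $n\ge2$ and $\beta\ge0$. Consider the $C^\infty$-smooth mappings $f:\Real^n\to\Real^n$ such that $\|df(x)\|=O(|x|^\beta)$ at infinity and $\Spec(f)$ lies in a compact subset of $\C\setminus\{0\}$. All of them are bijective if and only if $\beta\le1/(n-1)$. If $n\ge3$ and $\beta>1/(n-2)$, some of them are not injective.
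\end{cor}

These mappings satisfy the spectral hypothesis of (III). Together with Corollary \ref{cor:discs}, this shows that for $n\ge3$ the critical growth exponent in (III) lies between $1/(n-1)$ and $1/(n-2)$. In the plane, the noninjective case cannot occur, by \cite{CGL}.

Taking instead $L=1$ and $\mu(t)=(1+t)^{-1/p}$, we obtain the corresponding statement about the exponent in (I).

\begin{cor}\label{cor:decay}
Let $n\ge2$ and $0<p<n$. There is a $C^\infty$-smooth Lipschitz local diffeomorphism $f:\Real^n\to\Real^n$ which is not surjective and satisfies
$$
\int_0^\infty\inf\{|\lambda|^p:\lambda\text{ is an eigenvalue of }df(x),\ |x|\le t\}\,dt=\infty .
$$
If $p<n-1$, there is also a noninjective one satisfying this condition.
\end{cor}

\begin{rem}
{\rm We do not know whether $I_{n-1}(\mu,L)=\infty$ implies, for $n\ge3$, that mappings of type $(\mu,L)$ are injective. We also make no sharpness claim for the special case of (III) in which all eigenvalues have negative real part, since our construction does not control their arguments.}
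\end{rem}

\section{Lipschitz mappings without real eigenvalues}

Criterion (III) implies that the closure of the spectrum of a noninjective Lipschitz local diffeomorphism contains a real interval around $0$. In this last section we show that the spectrum itself may contain no real number at all.

Let $\mathbb B$ be the open unit ball of $\Real^n$. We write
$$
\varrho=\sqrt{1+|x|^2},\qquad\zeta=\frac x\varrho .
$$
Then $x\mapsto\zeta$ is a diffeomorphism from $\Real^n$ onto $\mathbb B$, and $\varrho=(1-|\zeta|^2)^{-1/2}$.

\begin{prop}\label{prop:noreal}
Let $J$ be an invertible skew-symmetric $n\times n$ matrix, and let $\tau:\mathbb B\to\Real$ be a $C^1$-smooth function such that
\begin{equation}\label{eq:tau}
d\tau(\zeta)(J^{-1}\zeta)=0\qquad\text{and}\qquad\|d\tau(\zeta)\circ J^{-1}\|<2
\end{equation}
for every $\zeta\in\mathbb B$. Then $f(x)=\tau(\zeta)\,x+J\zeta$ is a Lipschitz mapping of $\Real^n$, and $\Spec(f)\cap\Real=\emptyset$.
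\end{prop}

\begin{proof}
By \eqref{eq:tau}, $d\tau$ is bounded on $\mathbb B$, and hence so is $\tau$. The differential of $x\mapsto\zeta$ is $v\mapsto(v-\langle\zeta,v\rangle\zeta)/\varrho$, whose norm is at most $1/\varrho$. Since $|x|\le\varrho$, it follows that $df$ is bounded, so $f$ is Lipschitz.

Fix $t\in\Real$. In terms of the variable $\zeta$, the mapping $f(x)-tx$ reads
$$
F(\zeta)=(\gamma I+J)\,\zeta,\qquad\text{where}\quad\gamma=\gamma(\zeta)=\varrho\,(\tau(\zeta)-t).
$$
We have to show that $dF(\zeta)$ is invertible for every $\zeta\in\mathbb B$. The matrix $\gamma I+J$ is invertible, because the eigenvalues of $J$ are nonzero and purely imaginary. Put $\xi=(\gamma I+J)^{-1}\zeta$. Then
$$
dF(\zeta)\,v=(\gamma I+J)\big(v+d\gamma(v)\,\xi\big),
$$
so it is enough to prove that $1+d\gamma(\xi)>0$.

Since $d\varrho(v)=\varrho^3\langle\zeta,v\rangle$, we have
$$
d\gamma(\xi)=\varrho\,d\tau(\xi)+\gamma\varrho^2\langle\zeta,\xi\rangle .
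$$
We use the relation $\zeta=\gamma\xi+J\xi$ twice. As $J$ is skew-symmetric, it gives $\langle\zeta,\xi\rangle=\gamma|\xi|^2$. It also gives $\xi=J^{-1}\zeta-\gamma J^{-1}\xi$, and so $d\tau(\xi)=-\gamma\,d\tau(J^{-1}\xi)$ by \eqref{eq:tau}. Setting $h=\varrho\,|\gamma|\,|\xi|$ and $a=\|d\tau(\zeta)\circ J^{-1}\|<2$, we conclude that
$$
1+d\gamma(\xi)\ge1-ah+h^2>0. \qedhere
$$
\end{proof}

The first condition in \eqref{eq:tau} says that $\tau$ is a first integral of the linear flow generated by $J^{-1}$. In the plane this forces $\tau$ to be radial. In $\Real^4$, a flow with frequencies in the ratio $1:2$ has an odd first integral, and then the leading term $\tau(\zeta)x$ of $f$ is even. This is the source of noninjectivity in the next result.

\begin{thm}\label{thm:C}
The mapping $f:\Real^4\to\Real^4$ defined by \eqref{eq:example} is real analytic and Lipschitz, satisfies $\Spec(f)\cap\Real=\emptyset$, and is not injective.
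\end{thm}

\begin{proof}
Analyticity is clear. The mapping has the form considered in Proposition \ref{prop:noreal}, with
$$
J(\zeta_1,\zeta_2)=(2i\zeta_1,\,i\zeta_2),\qquad\tau(\zeta_1,\zeta_2)=\Rea(\zeta_1^2\bar\zeta_2).
$$
Here $J$ is skew-symmetric, $J^{-1}\zeta=-\frac12(i\zeta_1,2i\zeta_2)$ and $\|J^{-1}\|=1$. Differentiating the identity $\tau(e^{is}\zeta_1,e^{2is}\zeta_2)=\tau(\zeta)$ at $s=0$, we obtain $d\tau(\zeta)(J^{-1}\zeta)=0$. Moreover,
$$
\|d\tau(\zeta)\|^2=4|\zeta_1|^2|\zeta_2|^2+|\zeta_1|^4\le2|\zeta|^4<2 .
$$
Hence \eqref{eq:tau} holds, so $f$ is Lipschitz and has no real eigenvalues.

It remains to find two points with the same image. For $x=(z,w)$ we can write
$$
f(x)=\frac1\varrho\big((\gamma+2i)z,\,(\gamma+i)w\big),\qquad\gamma=\frac{\Rea(z^2\bar w)}{\varrho^2}.
$$
Let $c>0$ be a root of $c^3=1+7c^2$, and consider the distinct points
$$
x=c\,(1-2i,\,1-i),\qquad x'=-c\,(1+2i,\,1+i).
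$$
At both of them, $\varrho^2=1+7c^2$. Since $\Rea\big((1-2i)^2(1+i)\big)=1$, we have $\gamma=1$ at $x$ and $\gamma=-1$ at $x'$. Therefore
$$
f(x)=\frac{c}{\sqrt{1+7c^2}}\,(5,2)=f(x'). \qedhere
$$
\end{proof}

We finish by determining the dimensions in which such an example exists.

\begin{cor}
There is a noninjective $C^1$-smooth Lipschitz mapping $f:\Real^n\to\Real^n$ with $\Spec(f)\cap\Real=\emptyset$ if and only if $n$ is even and $n\ge4$. For odd $n\ge5$, there is a noninjective $C^1$-smooth Lipschitz mapping whose only real eigenvalue is $1$.
\end{cor}

\begin{proof}
For the existence statements, take the product of the mapping of Theorem \ref{thm:C} with the required number of quarter turns of the plane and, if $n$ is odd, with the identity of $\Real$. Conversely, a real matrix of odd order has a real eigenvalue. Finally, by \cite[Theorem A]{CGL}, a $C^1$-smooth mapping of $\Real^2$ with $\Spec(f)\cap(-\varepsilon,\varepsilon)=\emptyset$ for some $\varepsilon>0$ is injective.
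\end{proof}

Thus, for every $n\ge4$, the discs in (III) cannot be replaced by a real interval around $0$. We do not know whether this replacement is possible for Lipschitz mappings of $\Real^3$.

\end{document}
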